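# THE CRITICAL DEGREE FOR KULLBACK–LEIBLER CONSISTENCY OF EXPONENTIAL LEGENDRE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Let $f$ be a continuous, strictly positive density on $[-1,1]$, and let $f_*$ be the smaller of its endpoint values. From a sample of size $n$, $f$ is estimated by maximum likelihood among densities whose logarithm is a polynomial of degree at most $m$. Suppose $m\to\infty$ and $m^2/(8f_*n\log n)\to\lambda$. The Kullback–Leibler loss tends in probability to zero if $\lambda<\frac12$ and to infinity if $\lambda>1$. Over the class of such densities that are Hölder continuous of order $\alpha$, $0\le\alpha\le\frac12$, the critical value of $\lambda$ is exactly $\frac12+\alpha$. For $\alpha=\frac12$ the loss is asymptotic to $m/(2n)$ when $0<\lambda<\frac12$, and equals $n^{\lambda-1+o_P(1)}$ when $\frac12\le\lambda<\infty$.

*Subject classifications.* Primary 62G07; Secondary 62G20, 41A10, 41A17.

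*Key words and phrases.* Density estimation, exponential families, restricted maximum likelihood, Kullback–Leibler information, Runge phenomenon.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations from a continuous, strictly positive density $f$ on $[-1,1]$. Write $F$ and $F_n$ for the true and empirical distributions, $\phi_i$ for the normalized Legendre polynomials, and $\mathscr P_m$ for the real polynomials of degree at most $m$.

Crain [5] estimated $f$ by maximizing the likelihood over the densities $\exp[\sum_{i=1}^m\tau_i\phi_i-\Psi_m(\tau)]$. The maximizer exists almost surely when $n>[m/2]+1$ ([5], Theorem 3.4, whose proof needs only that the observations be distinct). We write it as $e^P$, with $P\in\mathscr P_m$. The likelihood equations are

$$\int q\,d\sigma=0\quad(q\in\mathscr P_m),\qquad\text{where } d\sigma=e^Pdx-dF_n. \tag{1.1}$$

Our subject is the Kullback–Leibler loss $I_n=\int f\log(f/e^P)\,dx$.

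Crain's Theorem 4.3, from which his $L_1$ theorem follows, concerns an infinite sample. It says that, with $F$ in place of $F_n$, the loss tends to zero as $m\to\infty$ if the Legendre series of $\log f$ converges uniformly. Barron and Sheu [2] let $m$ and $n$ grow together. They proved $I_n=O_P(m^{-2r}+m/n)$ when $\log f$ has $r\ge2$ square-integrable derivatives and $m^3/n\to0$. The multivariate extension of Butucea, Delmas, Dutfoy and Fischer [3] has a corresponding growth condition. We know of no earlier determination of how fast $m$ may really grow.

DEFINITION 1.1. Put $f_*=\min\{f(-1),f(1)\}$ and

$$\Lambda=\frac{m^2}{8f_*n},\qquad L=\max(\Lambda,\log n),\qquad E_m=\min_{q\in\mathscr P_m}\|\log f-q\|,$$

where $\|\cdot\|$ is the supremum norm on $[-1,1]$. Let $\mathscr H_\alpha$ be the class of strictly positive densities on $[-1,1]$ that are Hölder continuous of order $\alpha$. For $\alpha=0$ only continuity is required.

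STANDING ASSUMPTION. $f\in\mathscr H_0$ is fixed, $n\to\infty$ along some sequence, $m=m(n)\to\infty$, $n>[m/2]+1$, and $\Lambda/\log n\to\lambda\in[0,\infty]$.

Under this assumption, Section 5 establishes the following.

- If $\lambda<\frac12$, then $I_n=(1+o_P(1))\,m/(2n)+O_P(E_m^2+E_m\sqrt{m/n})$.
- If $\frac12\le\lambda<\infty$ and $f\in\mathscr H_\alpha$, $0\le\alpha\le\frac12$, then $n^{\lambda-1-o_P(1)}\le I_n\le n^{\lambda-1/2-\alpha+o_P(1)}$. The upper exponent cannot be lowered on $\mathscr H_\alpha$.
- If $\lambda=\infty$, then $I_n\to\infty$ in probability. If also $m=o(n)$, then $\log I_n=(1+o_P(1))\Lambda$.

The admissible degree is thus of order $\sqrt{n\log n}$ rather than $n^{1/3}$. For the uniform density, the formula $I_n\sim m/(2n)$ breaks down at $m=\sqrt{2n\log n}$, and consistency breaks down at $m=2\sqrt{n\log n}$. Consistency exactly at the critical value of $\lambda$ is not decided here.

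The obstruction lies at the endpoints, where (1.1) forces $e^P$ to have very narrow spikes at the extreme observations. Sections 2 and 3 measure this effect. Section 4 supplies the local estimate needed for a matching upper bound.

REMARK 1.1. "Whp" means with probability tending to one. Positive constants $c,C$ may depend on $f$, $\lambda$ and fixed parameters, but not on $n$ or the sample. Put $M=\max P$ and $Q=M-P\ge0$. We identify a function of $x=\cos\theta$ with an even periodic function of $\theta$, and write $s=|\sin\theta|$ and $\partial=d/d\theta$. Set

$$R(t)=e^t-1-t,\qquad\rho(t)=t(e^t-1),\qquad H(t)=\sqrt{1+t^2}-1.$$

Then $I_n=\int fR(P-\log f)\,dx$ and $\max(0,|t|-1)\le R(t)\le\rho(t)$. The function $H$ is convex, $H(t)\asymp\min(t^2,|t|)\le C\rho(t)$, and

$$|ab|\le\delta H(a)+b^2/\delta\qquad\text{whenever }|b|\le\delta. \tag{1.2}$$

## 2. Polynomials bounded on the sample.

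A polynomial of degree $k$ bounded at $n$ equally spaced points can be exponentially large in $k^2/n$ (Coppersmith and Rivlin [4]). Rakhmanov [8] found sharp bounds. Other grids are treated in [1], and lower bounds for random points appear in [11]. We need the exact exponent for random points. Throughout this section $m=o(n)$.

LEMMA 2.1. *Let $0<\eta<1$ and $Z=\{x\in[-1,1]:1-|x|\le2L^6/n\}$. Then whp:*

(i) *every subinterval of $[-1,1]$ of length $C\log n/n$ contains an observation, and $1-|X_i|\ge1/(nL)$ for all $i$;*

(ii) *observations in $Z$ are at least $L^{-7}/n$ apart;*

(iii) *$|F_n(J)-F(J)|\le\eta F(J)+L^{1/4}/n$ for every interval $J\subset Z$.*

PROOF. Part (i) follows from union bounds. The expected number of pairs violating (ii) is $O(1/L)$. For (iii), divide $Z$ into $O(L^6)$ cells of length comparable to $L^{1/5}/n$. By Chernoff's bound, all cell counts have relative error at most $\eta$, except with probability $O(L^6\exp(-cL^{1/5}))$. The two cells containing the ends of $J$ contribute $O(L^{1/5}/n)$. ∎

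The next proof uses Rakhmanov's constrained equilibrium potential as a majorant. Its local step is the Jensen-formula argument familiar from Beurling's sampling theory.

LEMMA 2.2. *Let $1\le k=k(n)\le m$ and $\eta>0$. Whp, every $r\in\mathscr P_k$ satisfies*

$$\|r\|\le\exp[k^2/(4f_*n)+\eta L]\,\max_i|r(X_i)|.$$

PROOF. Take $\eta$ small and put $N=2(1-\eta)f_*n$. With $G(z)=\log|z+\sqrt{z^2-1}|\ge0$ the Green function of $[-1,1]$, define

$$U(z)=N\int_0^{k/N}G\big(z/\sqrt{1-v^2}\big)\,dv.$$

This function is nonnegative, continuous and subharmonic. It is harmonic off $[-1,1]$, equals $k\log|z|+O(1)$ at infinity, and vanishes on $[-a,a]$, where $a=(1-k^2/N^2)^{1/2}$. Its maximum on $[-1,1]$ is

$$U(1)=N\int_0^{k/N}\operatorname{artanh}v\,dv=(1+o(1))\,k^2/(2N).$$

Its Riesz measure $\nu$ is a mixture of arcsine laws, with density

$$\frac N\pi\arcsin\min\Big(1,\frac{k}{N\sqrt{1-x^2}}\Big)\le\min\Big(\frac N2,\frac{k}{2\sqrt{1-x^2}}\Big)\le(1-\eta/2)\,nf(x). \tag{2.1}$$

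The last inequality holds near $\pm1$ by continuity, and elsewhere for large $n$ because $k=o(n)$.

Normalize $r$ so that $\max_{[-1,1]}|r|e^{-U}=1$, attained at $x_0$. The maximum principle gives $|r|\le e^U$ in the whole plane. Since $\eta$ is arbitrary and $k^2/n=O(L)$, it suffices to show that $\tau=\max_i|r(X_i)|\ge e^{-o(L)}$.

Suppose first that $1-|x_0|\ge L^6/n$. Since $1-a=O(L/n)$, we have $|r(x_0)|=1$. Bernstein's inequality on $[-a,a]$ gives $|r'|\le CnL^{-5/2}$ within $C\log n/n$ of $x_0$. Lemma 2.1(i) then gives $\tau\ge\frac12$.

Otherwise, let $\mathcal D$ be the open disc with center $x_0$ and radius $h=\sqrt L/n$. Put $J_v=[x_0-v,x_0+v]\cap[-1,1]$ and

$$\Sigma=n\int_0^hF(J_v)\,\frac{dv}v\asymp\sqrt L.$$

Choose $\Theta$ analytic in $\mathcal D$ with real part the Poisson integral of $U$, and set $g=re^{-\Theta}$. Then $|g|\le\min(1,|r|)$ in $\mathcal D$. Jensen's formula and (2.1) give

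$$-\log|g(x_0)|=\int_0^h\nu(J_v)\,\frac{dv}v\le(1-\eta/2)\Sigma.$$

Let $B$ be the Blaschke product of $\mathcal D$ whose zeros are the observations in $\mathcal D$. By Lemma 2.1(iii), applied with $\eta/4$,

$$-\log|B(x_0)|\ge n\int_{1/n}^hF_n(J_v)\,\frac{dv}v\ge(1-\eta/3)\Sigma.$$

There are $O(\sqrt L)$ of these observations. By Lemma 2.1(ii), the Lagrange polynomial $g_1$ interpolating $g$ at them is bounded on $\mathcal D$ by $\tau_1=\tau\exp(C\sqrt L\log L)$. Hence $|g-g_1|\le(1+\tau_1)|B|$. At $x_0$ this gives

$$e^{-(1-\eta/2)\Sigma}\le2\tau_1+e^{-(1-\eta/3)\Sigma}.$$

Thus $\tau_1\ge e^{-\Sigma}$ for large $n$, as required. ∎

COROLLARY 2.1. *Let $m'\sim m$ and $\eta>0$. Whp, every $q\in\mathscr P_{m'}$ that is nonnegative on $[-1,1]$ satisfies*

$$q(x)\le(1+ns^2)\,e^{\Lambda+\eta L}\max_iq(X_i),\qquad-1\le x\le1.$$

PROOF. By the Fejér–Riesz theorem, $q=r_1^2+(1-x^2)r_2^2$ with $r_1,r_2$ of degree at most $\lceil m'/2\rceil$. Lemma 2.1(i) gives $r_2(X_i)^2\le nLq(X_i)$. Apply Lemma 2.2 to $r_1$ and $r_2$. ∎

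For the opposite inequality we use a weighted Faber polynomial, a classical device (see Widom [10]).

LEMMA 2.3. *Suppose $\lambda>0$, $f(1)=f_*$ and $k\sim m/2$. Put $t=nf_*(1-x)$, $t_i=nf_*(1-X_i)$ and $d(t)=\min(1,\min_i|t-t_i|)$. There is a random $r\in\mathscr P_k$ with $\max_i|r(X_i)|\le C\log n$ such that, for each $\eta>0$, whp*

$$|r(x)|\ge e^{\Lambda/2-\eta L}d(t)-C\log n\qquad\text{for all real $x$ with }|t|\le\sqrt L.$$

PROOF. Let $b=\Lambda/4$, so that $b\asymp L$, and let $J=[-1,1-b/(nf_*)]$. Map the unit disc onto the complement of $J$ by $x=c_1+c_2(\zeta+\zeta^{-1})$, with $c_2>0$. For $t<b$ we have $0<\zeta<1$ and

$$\Big(\frac{1-\zeta}{1+\zeta}\Big)^2=\frac{b-t}{2nf_*-t}. \tag{2.2}$$

Let $B(\zeta)=\sum b_j\zeta^j$ be the Blaschke product whose zeros correspond to the observations with $t_i<b$. Define

$$r=b_k+\sum_{j<k}b_j(\zeta^{j-k}+\zeta^{k-j})\in\mathscr P_k.$$

The difference $r-\zeta^{-k}B$ is analytic in the disc. It is $O(\log n)$ on the circle, by the Lebesgue constant bound for Fourier partial sums, and hence also inside. At each observation $|\zeta^{-k}B|$ is $0$ or $1$. This proves the first assertion.

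Let $|t|\le\sqrt L$. By (2.2), $-k\log\zeta=(1+o(1))\Lambda$, and the $i$th Blaschke factor has modulus

$$(1+o(1))\,\frac{|t-t_i|}{(\sqrt b+\sqrt{b-t_i})^2},$$

uniformly in $t$ and $i$. By Lemma 2.1 there are $O(L)$ factors. Of these, $O(L^{3/4})$ have $t_i\le L^{3/4}$, and by the separation in Lemma 2.1(ii) their product is at least $d(t)e^{-o(L)}$.

Each remaining factor equals $(1+o(1))\exp[-g(t_i/b)]$, where

$$g(v)=\log\frac{(1+\sqrt{1-v})^2}{v}\ge0,\qquad\int_0^1g(v)\,dv=2.$$

The sum $\sum_{t_i<b}g(t_i/b)$ has mean $(2+o(1))b$ and variance $O(b)$. Therefore $|\zeta^{-k}B|\ge d(t)\exp[\Lambda-2b-o_P(L)]$. ∎

## 3. Size of the restricted maximum likelihood estimator.

Markov's inequality $\|P'\|\le m^2\|P\|$ shows that $|P|\ge\|P\|/2$ on an interval of length $1/(2m^2)$. Consequently

$$c\,m^{-2}\|P\|\le I_n\le2\|P\|\qquad\text{if }\|P\|\ge C. \tag{3.1}$$

LEMMA 3.1. *If $m=o(n)$ and $\eta>0$, then whp $-\log2\le M\le CL$ and $\|Q\|\le n^2e^{\Lambda+\eta L}$.*

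PROOF. Since $e^P$ is a density on $[-1,1]$, both $M$ and $\int Pe^Pdx$ are at least $-\log2$. By (1.1), $\int Q\,dF_n=\int Qe^Pdx\le M+1$. Corollary 2.1 gives

$$\|Q\|\le n(n+1)(M+1)e^{\Lambda+\eta L/2}.$$

By Markov's inequality, $Q\le1$ on an interval of length $(1+m^2\|Q\|)^{-1}$. Hence $e^{M-1}\le1+m^2\|Q\|$. These two bounds imply the lemma. ∎

THEOREM 3.1. *If $m=o(n)$, $\lambda>0$ and $\eta>0$, then whp $I_n\ge n^{-1}e^{\Lambda-\eta L}$. If $\lambda=\infty$, then $I_n\to\infty$ in probability, whether or not $m=o(n)$.*

PROOF. We may suppose that $f(1)=f_*$ and that $\eta$ is small. Take $r$ from Lemma 2.3 with $k=[m/2-2\sqrt n]$. For $T=L^{1/3}$ or $L^{2/3}$ put

$$\kappa_T=\Big(\frac{\sin(j\theta/2)}{j\sin(\theta/2)}\Big)^6,\qquad j=\lceil\sqrt{n/T}\,\rceil.$$

This is a polynomial in $x$ of degree at most $3\sqrt n$, so $r^2\kappa_T\in\mathscr P_m$. On $[-1,1]$ it lies between $0$ and $C(1+t/T)^{-3}$, and it is at least $c$ for $0\le t\le cT$. Thus $n\int\kappa_T\,dF_n$ has mean comparable to $T$ and variance $O(T)$. It follows that

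$$n\int\kappa_T\,dF_n\asymp T\ \text{ whp},\qquad n\int t\kappa_T\,dF_n=O_P(T^2). \tag{3.2}$$

Take $T=L^{1/3}$ and consider the measure $n\kappa_Te^Pdx$. Apply (1.1) to $\kappa_T$, $t\kappa_T$ and $r^2\kappa_T$. The total mass is comparable to $T$, while $\{t>\sqrt L\}$ and $\{|r|>\log^2n\}$ have mass $o_P(T)$. So whp the integral of $e^P$ over

$$\mathcal A=\{0\le t\le\sqrt L,\ |r|\le\log^2n\}$$

is at least $1/n$.

On $\mathcal A$, Lemma 2.3 gives $d(t)\le e^{-\Lambda/2+2\eta L}$. Hence $\mathcal A$ has Lebesgue measure at most $n^{-1}e^{-\Lambda/2+3\eta L}$, and some $x_1\in\mathcal A$ has $P(x_1)\ge\Lambda/2-3\eta L$. By Lemma 2.1(i), $1-x_1\ge1/(2nL)$.

Let $h=\min(\|P''\|^{-1/2},1/(2nL))$. For $|v|\le h$ we have $P(x_1+v)+P(x_1-v)\ge2P(x_1)-1$. Using (3.2) with $T=L^{2/3}$, we obtain

$$he^{P(x_1)}\le\int_{x_1-h}^{x_1+h}e^Pdx\le CL^{2/3}/n.$$

Therefore

$$\|P''\|\ge n^2e^{\Lambda-8\eta L}. \tag{3.3}$$

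Since $\|P''\|\le m^4\|P\|$ and $m^2\le CnL$, the first assertion follows from (3.1) on adjusting $\eta$.

The derivation of (3.3) used (1.1) but not the degree of $P$. If $\lambda=\infty$, carry it out with $\min(m,[n^{3/4}])$ in place of $m$. Then $\|P''\|$ exceeds any fixed power of $n$ whp. Since $m\le2n$, so does $I_n$. ∎

The next lemma is needed only for the example in Theorem 5.3.

LEMMA 3.2. *If $0<\lambda<\infty$, $f(-1)=f(1)$ and $\eta>0$, then whp*

$$\int\frac{Q\,dF_n}{1-|x|+1/n}\le n^\eta\,(1+e^{-\Lambda}\|Q\|).$$

PROOF. Let $x_*=1+1/(nf_*)$ and $\Gamma=\int(x_*-x)^{-1}d\sigma$. Applying (1.1) to a divided difference gives

$$\int\frac{q\,d\sigma}{x_*-x}=q(x_*)\Gamma,\qquad q\in\mathscr P_m. \tag{3.4}$$

First take $q=r^2\kappa_T$ as above, with $T=L^{1/3}$. The left side has modulus at most $2nf_*\int q\,dF_n\le C\log^3n$. Since $\kappa_T(x_*)\ge1$ and $d(-1)=1$, Lemma 2.3 gives $|\Gamma|\le e^{-\Lambda}n^{o_P(1)}$.

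Now take $q=Q$. Chebyshev's growth bound gives $|Q(x_*)|\le e^{Cm/\sqrt n}\|Q\|=n^{o(1)}\|Q\|$. Moreover $Qe^P\le1+Ce^P\log n$, and

$$\int\frac{e^Pdx}{x_*-x}=\Gamma+\int\frac{dF_n}{x_*-x}=O_P(\log n).$$

Thus (3.4) bounds $\int Q(x_*-x)^{-1}dF_n$ as required. The endpoint $-1$ is treated in the same way. ∎

## 4. A weighted form of the likelihood equations.

In this section $\lambda<\infty$. The powers of $n$ lost in Lemma 3.1 now matter. To recover them we estimate $Q$ at the observations near the endpoints.

DEFINITION 4.1. Let $\pi_i$ be the orthonormal polynomials for $f$. Put $K_j(x,y)=\sum_{i=1}^j\pi_i(x)\pi_i(y)$ and $v_j(x)=\int K_j(x,y)\,dF_n(y)$.

Thus

$$\int q\,dF_n=\int q(1+v_j)f\,dx,\qquad q\in\mathscr P_j. \tag{4.1}$$

LEMMA 4.1. *Whp, for all $x\in[-1,1]$ and $m\le j\le2m$,*

$$v_j(x)^2\le C\,\frac{m\log^3n}{n}\min(m,1/s).$$

*Also $\int v_m^2f\,dx=(1+o_P(1))m/n$, and $\int(v_j-v_m)^2f\,dx$ has mean $(j-m)/n$.*

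PROOF. We have $K_j(x,x)\le\sup_{q\in\mathscr P_j}q(x)^2/\int q^2f\,dx$, and $\phi_i^2\le C\min(i+1,1/s)$ (Szegő [9], Chapter 7). Hence $K_j(x,x)\le Cm\min(m,1/s)$.

The variable $K_j(x,X_1)$ has mean zero, variance $K_j(x,x)$ and modulus at most $CmK_j(x,x)^{1/2}$. Since $m^2\le Cn\log n$, Bernstein's probability inequality gives the stated bound at a fixed $x$ with failure probability $O(n^{-12})$. Apply it on a grid of mesh $n^{-10}$ in $\theta$, and use $\|v_j'\|\le Cm^4$ between grid points.

Next, $n\int v_m^2f\,dx=n^{-1}\sum_{i,i'}K_m(X_i,X_{i'})$. The diagonal part has mean $m$ and variance $O(m^3/n)=o(m^2)$. The remainder has mean zero and variance at most $2m$. The last assertion follows from orthonormality. ∎

For the rest of the section assume $m\ge\sqrt n/\log^2n$, so that $m=n^{1/2+o(1)}$. By Lemma 3.1 there is $C_0\ge1$ such that whp $\|P\|+e^M\le n^{C_0}$. We work on this event and that of Lemma 4.1.

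DEFINITION 4.2. Fix $0<\epsilon<1/20$ and an integer $A\ge(C_0+2)/\epsilon$. Put

$$k=[n^{1/2-\epsilon}],\qquad\ell=[n^{1/2-2\epsilon}],\qquad\bar s=s+1/k,$$

$$D(z)=\frac1\ell\sum_{j=0}^{\ell-1}z^{2j},\qquad\psi=|D(e^{i\theta})|^2=\Big(\frac{\sin\ell\theta}{\ell\sin\theta}\Big)^2,\qquad\chi=(1-\psi)^A.$$

Then $\psi\in\mathscr P_{2\ell}$, $\psi\ge c$ on $\{s\le1/\ell\}$, and

$$\psi\le1-\chi\le C(1+\ell s)^{-2},\qquad\chi\asymp\min(1,\ell s)^{2A},\qquad\chi\le Cn^{-2C_0-4}\ \text{ on }\{s<1/k\}. \tag{4.2}$$

Lemma 4.1 gives $s|v_m|\le C\bar s$. Hence every nonnegative $q\in\mathscr P_m$ satisfies

$$\int qe^Pdx=\int q\,dF_n\le C\int q\,\bar s\,d\theta. \tag{4.3}$$

In particular,

$$\int q\,(dx+e^Pdx+dF_n)\le C\ell^{-2}\log n\qquad\text{if }q\in\mathscr P_m,\ 0\le q\le(1+\ell s)^{-2}. \tag{4.4}$$

Our weight is built from the real part of an analytic polynomial, an idea that goes back to Helson and Szegő [7]. We also need the imaginary part to vanish to high order at the endpoints, where $P$ is very large.

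LEMMA 4.2. *Let $\gamma=1-\epsilon$ or $1+\epsilon$. For large $n$ there are a polynomial $W$ with real coefficients, of degree $O(\ell\log n)$, and $w_0\in\mathscr P_{2\ell}$, such that $w=\operatorname{Re}W(e^{i\theta})+w_0$ and $\tilde w=\operatorname{Im}W(e^{i\theta})$ satisfy*

$$w\asymp(s+1/\ell)^{-\gamma},\qquad|\tilde w|\le Cw\chi,\qquad|\partial\tilde w|+|\tilde w|/s\le C\ell w\chi.$$

*Here $0\le w_0\le C\ell^\gamma(1+\ell s)^{-2}$, and $w_0=0$ if $\gamma<1$.*

PROOF. Let $h=K/\ell$, with a constant $K\ge3$ to be chosen, and let $Y(z)=1-(1-h)z^2$. On the unit circle, $|Y|\asymp s+h$ and $\operatorname{Re}Y=h+2(1-h)s^2>0$.

If $\gamma<1$, put $V=Y^{-\gamma}$ and $w_0=0$. Then $|\arg V|\le\gamma\pi/2<\pi/2$.

If $\gamma>1$, note that $\cos\arg Y\le C(h/s+s)$. So for some $C_1\ge1$ we have $\operatorname{Re}Y^{-\gamma}\le-c|Y|^{-\gamma}$ when $C_1h\le s\le1/C_1$. With $j=[1/(C_1h)]$ and $C_2$ large, put

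$$V=C_2-Y^{-\gamma},\qquad w_0=C_2h^{-\gamma}\Big(\frac{\sin j\theta}{j\sin\theta}\Big)^2.$$

In both cases, with constants independent of $K$,

$$\operatorname{Re}V+w_0\asymp(s+h)^{-\gamma},\qquad|\partial V|\le C(s+h)^{-\gamma-1},\qquad|V-V(1)|\le Ch^{-\gamma}\min(1,s/h).$$

For $i\ge1$ the coefficient of $z^{2i}$ in $V$ has modulus at most $(i+1)(1-h)^i$. Truncation at $i=[\ell\log n]$ therefore changes $V$ and $\partial V$ by $O(1/n)$. We replace $V$ by this truncation, which satisfies the same three estimates. Define

$$W=V(1)+(V-V(1))(1-D^2)^{2A}.$$

On the circle,

$$|W-V|\le Ch^{-\gamma}\min(1,s/h)\min(1,(\ell s)^{-2})\le CK^{-1}(s+h)^{-\gamma}.$$

Fixing $K$ large gives the estimate for $w$, and $|W|\le Cw$.

Finally, $V(1)$ is real, $|1-D^2|\le C\min(1,\ell s)$, and $|\partial(D^2)|\le C\ell(1+\ell s)^{-2}$. Hence $|\tilde w|\le Cw\min(1,\ell s)^{2A+1}$, and the product rule gives $|\partial W|\le C\ell w\chi$. ∎

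THEOREM 4.1. *Let $P_0\in\mathscr P_m$ be nonrandom with $E=\|P_0-\log f\|\to0$, and put $u=P-P_0$. For either weight of Lemma 4.2, whp*

$$\int w\chi\rho(u)\,dx+\int w\psi Q\,dF_n\le C\Big[E^2+n^{-1/2+3\epsilon}+\int w_0Q\,dF_n\Big].$$

PROOF. Write $f_0=e^{P_0}$, which is bounded above and away from zero, and $\mathcal E=\int w\chi\rho(u)\,dx$.

*A test polynomial.* Let $\xi$ be a smooth odd function supported in $[-2,2]$, with $\xi(t)=t$ on $[-1,1]$. If $u=\sum_{l=0}^ma_l\cos l\theta$, put

$$y=\sum_la_l\,\xi\Big(\frac{m-l}k\Big)\sin l\theta,\qquad\tilde u=-\frac{\partial u}m+\frac km\,y.$$

For $m-k\le l\le m$, the coefficient of $\sin l\theta$ in $\tilde u$ is $a_l$. Since $\deg W\le k$ and $\cos j\theta\cos l\theta+\sin j\theta\sin l\theta=\cos(l-j)\theta$, the function $u\operatorname{Re}W+\tilde u\operatorname{Im}W$ belongs to $\mathscr P_m$. With $g=w\chi u+\tilde w\tilde u\in\mathscr P_{2m}$, equation (1.1) gives

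$$\int g\,d\sigma+\int w(1-\chi)u\,d\sigma=\int w_0u\,d\sigma. \tag{4.5}$$

*Bounds for $\partial u$ and $y$.* We claim that

$$\int w\chi\big[H(u)+H(\partial u/m)+(1+e^u)H(y)\big]dx\le C(\mathcal E+n^{-1}). \tag{4.6}$$

Put $N_j(t)=j(1+j|t|)^{-2A-6}$. The Fourier transform of $\xi$ decreases rapidly, and $-\partial u/m=\sum a_l\xi(l/m)\sin l\theta$. So $|\partial u/m|\le CN_m*|u|$ and $|y|\le CN_k*|u|$, with convolution over the real line. By Jensen's inequality,

$$H(\partial u/m)\le CN_m*H(u),\qquad H(y)\le CN_k*H(u).$$

Let $\Omega=\bar s\,(\bar s+1/\ell)^{-\gamma}\min(1,\ell\bar s)^{2A}$. Then $w\chi\bar s\le C\Omega$ and $\Omega(\theta+t)\le(1+k|t|)^{2A+3}\Omega(\theta)$. Hence, for $j=k$ or $m$,

$$\int\Omega\,(N_j*H(u))\,d\theta\le C\int\Omega H(u)\,d\theta\le C(\mathcal E+n^{-1}).$$

The last step uses $\Omega\asymp w\chi s$ for $s\ge1/k$, and $\Omega H(u)=O(1/n)$ for $s<1/k$. This proves (4.6) apart from the term containing $e^u$.

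For that term, apply (4.3) to $T(\theta-\theta_0)+T(\theta+\theta_0)$, where $T(t)=[\sin(kt/2)/(k\sin(t/2))]^4$. It gives

$$\int_{|\theta-\theta_0|\le1/k}e^us\,d\theta\le C\bar s(\theta_0)/k.$$

On such an arc, $\bar s$, $\Omega$ and $N_k*H(u)$ vary by bounded factors. Summing over arcs gives $\int w\chi e^uH(y)\,dx\le C\int\Omega\,(N_k*H(u))\,d\theta$, which completes (4.6).

*The first integral in (4.5).* By (4.1),

$$\int g\,d\sigma=\int gf_0(e^u-1)\,dx-\int g\Delta\,dx,\qquad\Delta=f(1+v_{2m})-f_0.$$

In the first term on the right, $w\chi u$ contributes at least $c\mathcal E$. Since $(e^u-1)\partial u=\partial R(u)$, integration by parts shows that $-\tilde w\,\partial u/m$ contributes

$$\frac1m\int_0^\pi\partial(\tilde wf_0\sin\theta)\,R(u)\,d\theta=O\Big(\frac{\ell+\|\partial P_0\|}m\Big)\mathcal E=o(\mathcal E).$$

Here $\|\partial P_0\|=o(m)$, because Bernstein's inequality gives $\|\partial P_0\|\le m\|P_0-P_1\|+\|\partial P_1\|$ for any fixed polynomial $P_1$ approximating $\log f$.

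Separating the cases $|y|\ge1$ and $|y|<1$ shows that $|y(e^u-1)|\le C[\rho(u)+(1+e^u)H(y)]$. By (4.6), the term $(k/m)\tilde wy$ therefore contributes $o(\mathcal E+n^{-1})$.

On $\{s\ge1/k\}$ we have $|\Delta|\le C(E+|v_{2m}|)\to0$ uniformly. By (4.2), the set $\{s<1/k\}$ contributes $O(1/n)$ to $\int g\Delta\,dx$. For fixed $\delta>0$, (1.2) and (4.6) now give

$$\Big|\int g\Delta\,dx\Big|\le C\delta\mathcal E+\frac C\delta\int w\Delta^2dx+O(1/n).$$

By Lemma 4.1,

$$\int w\Delta^2dx\le C\int w\Big(E^2s+\frac{m\log^3n}n\Big)d\theta\le C(E^2+n^{-1/2+3\epsilon}).$$

Taking $\delta$ small, we conclude that

$$\int g\,d\sigma\ge c\mathcal E-C(E^2+n^{-1/2+3\epsilon}).$$

*The other integrals in (4.5).* We have $ue^P\ge-C$ and $Q-C\log n\le-u\le Q+C$. Both $w(1-\chi)$ and $w_0$ lie in $\mathscr P_m$ and are at most $C\ell^\gamma(1+\ell s)^{-2}$. Thus (4.2) and (4.4) give

$$\int w(1-\chi)u\,d\sigma\ge\int w\psi Q\,dF_n-C\ell^{\gamma-2}\log^2n,$$

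$$\int w_0u\,d\sigma\le\int w_0Q\,dF_n+C\ell^{\gamma-2}\log^2n.$$

Since $\ell^{\gamma-2}\le Cn^{-1/2+5\epsilon/2}$, substitution in (4.5) finishes the proof. ∎

COROLLARY 4.1. *Whp,*

$$\int_{s\le1/\ell}fR(P-\log f)\,dx\le n^{\lambda+15\epsilon}\,(n^{-1}+n^{-1/2}E_m^2).$$

PROOF. Use Theorem 4.1 with $\gamma=1-\epsilon$ and $E=E_m$. Since $w_0=0$ and $w\ge c\ell^\gamma\psi$,

$$\max_i(\psi^2Q)(X_i)\le Cn^{1/2+11\epsilon/2}(E_m^2+n^{-1/2}).$$

Apply Corollary 2.1 to $\psi^2Q\in\mathscr P_{m+4\ell}$, with $\eta$ so small that $e^{\Lambda+\eta L}\le n^{\lambda+\epsilon}$. The set $\{s\le1/\ell\}$ has length $O(n^{-1+4\epsilon})$, and on it $\psi\ge c$ and $1+ns^2\le Cn^{4\epsilon}$. Hence

$$\int_{s\le1/\ell}Q\,dx\le Cn^{\lambda+29\epsilon/2}(n^{-1}+n^{-1/2}E_m^2).$$

Finally $fR(P-\log f)\le e^P+C+CQ$. By (4.4), applied to a multiple of $\psi$, the first two terms contribute $O(\ell^{-2}\log n)$. ∎

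## 5. Estimation.

Away from the endpoints the likelihood equations can be linearized.

LEMMA 5.1. *Let $\lambda<\infty$. Put $S=\{s>1/\ell\}$ if $m\ge\sqrt n/\log^2n$, and $S=[-1,1]$ otherwise. Let $P_0\in\mathscr P_m$ be nonrandom with $\|P_0-\log f\|\to0$, and let $e_m$ be the $L_2$ norm of $P_0-\log f$. Then*

$$\int_SfR(P-\log f)\,dx=(1+o_P(1))\frac m{2n}+O_P\big(e_m^2+e_m\sqrt{m/n}\big).$$

PROOF. Put $v=v_m$ and $g=P-P_0-v\in\mathscr P_m$. We first show that

$$\int_S\rho(g)\,dx\le Ce_m^2+o_P(m/n). \tag{5.1}$$

Suppose $m\ge\sqrt n/\log^2n$, and let $j=m+2A\ell$. By (1.1) and (4.1),

$$0=\int(1-\chi)g\,d\sigma+\int\chi g\,[e^P-f(1+v_j)]\,dx.$$

Since $\|v\|\le C\log^2n$, we have $g\le C\log^2n$ and $ge^P\ge-C-Ce^P\log^2n$. By (4.4), the first integral is at least $-C\ell^{-2}\log^3n=-o(m/n)$.

In the second integral, $\{s<1/k\}$ contributes $O(1/n)$ by (4.2). On $\{s\ge1/k\}$ the integrand is $\chi[e^{P_0+v}\rho(g)-g\Delta]$, where $\Delta=f(1+v_j)-e^{P_0+v}$. There $v$ and $v_j$ tend to zero uniformly, and

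$$|\Delta|\le C(|P_0-\log f|+v^2+|v_j-v|).$$

By Lemma 4.1, the integral of $\Delta^2$ over this set is at most $Ce_m^2+o_P(m/n)$. Apply (1.2) with a small fixed $\delta$. Since $\chi\ge c$ on $S$, this proves (5.1).

If $m<\sqrt n/\log^2n$, then whp $\|v\|=o(1)$. The same argument then applies on the whole interval, with $\chi=1$ and $j=m$.

Now let $a=v+P_0-\log f$, which is whp uniformly $o(1)$ on $S$. We have the identity

$$R(P-\log f)=R(a)+(e^a-1)g+e^aR(g).$$

The complement of $S$ contributes $o_P(m/n)$ to $\int v^2f\,dx$. So by Lemma 4.1, $\int_SfR(a)\,dx=(\frac12+o_P(1))\int_Sfa^2dx$ has the asserted form. Splitting at $|g|=1$ bounds the integrals of the other two terms by

$$C\int_S\rho(g)\,dx+C\Big(\int_Sa^2dx\int_S\rho(g)\,dx\Big)^{1/2}.$$

By (5.1) this is within the stated error. ∎

THEOREM 5.1. *If $f\in\mathscr H_0$ and $\lambda<\frac12$, then*

$$I_n=(1+o_P(1))\frac m{2n}+O_P\big(E_m^2+E_m\sqrt{m/n}\big).$$

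*In particular, $I_n\to0$ in probability. If $f\in\mathscr H_{1/2}$, then $E_m$ may be replaced by any $e_m$ as in Lemma 5.1.*

PROOF. Choose $\epsilon$ with $\lambda+15\epsilon<\frac12$. When $S\ne[-1,1]$, the bound in Corollary 4.1 is $o(m/n+E_m^2)$. If $f\in\mathscr H_{1/2}$ it is $o(m/n)$, since Jackson's theorem gives $E_m^2=O(1/m)$. Add Lemma 5.1, taking for the first assertion the best uniform approximation as $P_0$. ∎

THEOREM 5.2. *Let $f\in\mathscr H_\alpha$, $0\le\alpha\le\frac12$.*

(i) *If $\frac12\le\lambda<\infty$, then for every $\eta>0$, whp*

$$n^{\lambda-1-\eta}\le I_n\le n^{\lambda-1/2-\alpha+\eta}.$$

*In particular, $I_n=n^{\lambda-1+o_P(1)}$ when $\alpha=\frac12$.*

(ii) *If $\lambda=\infty$, then $I_n\to\infty$ in probability. If also $m=o(n)$, then*

$$\log I_n=(1+o_P(1))\frac{m^2}{8f_*n}.$$

PROOF. The lower bounds are Theorem 3.1. In (i), Jackson's theorem gives $E_m^2\le n^{-\alpha+o(1)}$, and $m/n=n^{-1/2+o(1)}$. The upper bound follows from Lemma 5.1 and Corollary 4.1 with $\epsilon$ small. In (ii), $\log n=o(\Lambda)$, and the upper bound follows from Lemma 3.1 and (3.1). ∎

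REMARK 5.1. If $\log f$ has $r\ge2$ square-integrable derivatives, its Legendre partial sums converge uniformly and have $L_2$ error $O(m^{-r})$; see [2]. The Barron–Sheu bound $O_P(m^{-2r}+m/n)$ therefore holds whenever $\lambda<\frac12$. By Theorem 5.2, it fails for every such density when $\lambda>\frac12$.

The dependence on $\alpha$ in Theorem 5.2 is real, even for densities that are constant near the endpoints.

THEOREM 5.3. *Let $0<\alpha<\frac12$ and $\frac12\le\lambda<\infty$. There are $f\in\mathscr H_\alpha$ and a sequence of pairs $(m,n)$, with $\Lambda/\log n\to\lambda$, along which $I_n=n^{\lambda-1/2-\alpha+o_P(1)}$.*

PROOF. Let $m_j=2^{j!}$. Let $\beta\ge0$ be smooth, even, not identically zero, and supported in $\pi/2\le|\theta|\le3\pi/4$. Define

$$f(\cos\theta)=c_0+\frac{\beta(\theta)}s\sum_{j\ge1}m_j^{-\alpha}\cos m_j\theta,$$

where $c_0$ makes the integral one. The lacunary series is Hölder continuous of order $\alpha$. Scale $\beta$ down so that $f$ and all its partial sums exceed $\frac14$, and the conjugate function of $\log f(\cos\theta)$ has modulus less than $\pi/2$. The latter is possible because a conjugate function is bounded by a multiple of the Hölder seminorm.

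Take $m=m_j$, and let $n$ be the least integer with $8c_0\lambda n\log n\ge m^2$. The partial sum of $f$ over indices below $j$ has Lipschitz constant $O(m_{j-1})$. By Jackson's theorem its logarithm is within $O(m_{j-1}/m)=o(m^{-\alpha})$ of some $P_0\in\mathscr P_m$. With $f_0=e^{P_0}$ we then have, uniformly,

$$f-f_0=m^{-\alpha}\big[s^{-1}\beta\cos m\theta+o(1)\big]. \tag{5.2}$$

Fix $0<\epsilon<\min(1/20,(1-2\alpha)/12)$. We show that whp

$$\|Q\|\ge n^{\lambda+1/2-\alpha-5\epsilon}. \tag{5.3}$$

Since $\|P\|\ge\|Q\|/2$, the theorem then follows from (3.1) and Theorem 5.2.

Suppose (5.3) does not hold whp. For infinitely many $j$ we can then choose a sample that violates it but satisfies the preceding whp estimates. Use Theorem 4.1 with $\gamma=1+\epsilon$ and $u=P-P_0$. Since $w_0\le C\ell^{\gamma-2}/(1-|x|+1/n)$, Lemma 3.2 gives $\int w_0Q\,dF_n=O(n^{-\alpha-\epsilon})$. As $m^{-2\alpha}=n^{-\alpha+o(1)}$, we obtain

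$$\int_Ss^{-\epsilon}\rho(u)\,d\theta\le Cm^{-2\alpha}. \tag{5.4}$$

Write $z=e^{i\theta}$ and integrate over the full circle. Let $\Theta_1,\Theta_2$ be fixed complex polynomials in $z$, with $\Theta_2$ divisible by $z(1-z^2)^A$. For large $m$, the trigonometric polynomial $z^{-m}\Theta_1$ has degree at most $m$. Applying (1.1) and (4.1) to its even part gives

$$\int z^{-m}\Theta_1f_0(e^u-1)s\,d\theta=\int z^{-m}\Theta_1(f-f_0+fv_m)s\,d\theta=m^{-\alpha}\Big[\frac12\int\Theta_1\beta\,d\theta+o(1)\Big].$$

The second equality uses (5.2), the Riemann–Lebesgue lemma, and $s|v_m|\le n^{-1/4+o(1)}=o(m^{-\alpha})$.

We also have $\int z^{-m}\overline{\Theta_2}\,u\,d\theta=0$, because all frequencies of $z^{-m}\overline{\Theta_2}$ are below $-m$. Subtract this from the left side. The set $\{s\le1/\ell\}$ contributes $O(\ell^{-2}\log n+\ell^{-A}n^{C_0})=o(m^{-\alpha})$. On $S$, replacing $e^u-1$ by $u$ costs $O(m^{-2\alpha})$, by (5.4). Therefore

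$$\frac{m^{-\alpha}}2\Big|\int\Theta_1\beta\,d\theta\Big|\le\int_S\big|\Theta_1f_0s-\overline{\Theta_2}\big|\,|u|\,d\theta+o(m^{-\alpha}).$$

By (5.4), the part with $|u|>1$ is $O(m^{-2\alpha})$. Apply the Cauchy–Schwarz inequality and (5.4) to the rest, and let $j\to\infty$. This gives

$$\Big|\int\Theta_1\beta\,d\theta\Big|^2\le C\int s^\epsilon\big|\Theta_1fs-\overline{\Theta_2}\big|^2d\theta, \tag{5.5}$$

with $C$ independent of $\Theta_1$ and $\Theta_2$.

Let $\Phi$ be the outer function with $|\Phi|^2=fs$ on the circle and $\Phi(0)>0$. Beurling's theorem states that the polynomial multiples of an outer function in the Hardy space $H^2$ are dense in $H^2$ (Garnett [6], Chapter II). It applies to both $\Phi$ and $(1-z^2)^A$. So for $0<a<1$ we may let

$$\Theta_1\Phi\to\frac1{1-az},\qquad\Theta_2\to-\frac{az\Phi}{1-az}\qquad\text{in }L_2.$$

Then $\Theta_1fs-\overline{\Theta_2}\to\overline\Phi\,(1-a^2)/|1-az|^2$. Since $|\Phi|$ is bounded below on the support of $\beta$, (5.5) becomes

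$$\Big|\int\frac{\beta\,d\theta}{(1-az)\Phi}\Big|^2\le C\int s^{1+\epsilon}\frac{(1-a^2)^2}{|1-az|^4}\,d\theta=O((1-a)^\epsilon).$$

Letting $a\to1$ gives $\int\beta\,[(1-z)\Phi]^{-1}d\theta=0$.

But for $\pi/2\le\theta\le3\pi/4$, the argument of $(1-z)\Phi$ is $\theta-3\pi/4$ plus half the conjugate function of $\log f$. It therefore lies in $(-\pi/2,\pi/2)$, and the values at $-\theta$ are the complex conjugates. The integral thus has positive real part. This contradiction proves (5.3). ∎

COROLLARY 5.1. *Let $0\le\alpha\le\frac12$.*

(i) *If $\lambda<\frac12+\alpha$, then $I_n\to0$ in probability for every $f\in\mathscr H_\alpha$.*

(ii) *For every $\lambda>\frac12+\alpha$ there are $f\in\mathscr H_\alpha$ and a sequence $(m,n)$, with $\Lambda/\log n\to\lambda$, along which $I_n\to\infty$ in probability.*

(iii) *If $\lambda>1$, then $I_n\to\infty$ in probability for every $f\in\mathscr H_0$.*

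PROOF. Parts (i) and (iii) follow from Theorems 5.1 and 5.2. In (ii) we may therefore assume $\lambda\le1$. Apply Theorem 5.3 with an exponent $\alpha'$ satisfying $\alpha<\alpha'<\lambda-\frac12$. ∎

REMARK 5.2. Crain's infinite-sample approximation minimizes the loss over the family, so its loss is at most $I_n$. Theorem 5.1 thus contains his Theorem 4.3. Under (i), Pinsker's inequality also gives convergence in probability of $e^P$ to $f$ in $L_1$, and of the estimated distribution function in the supremum norm. The divergence statements concern the Kullback–Leibler loss only.
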